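# Self-Correcting Decision Trees for Distilling Rough Black-box Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision tree distilled from a black-box model is a credible explanation only if it survives a redrawing of the pseudo-data. Every split is fitted in a region drawn by earlier splits, so errors are expected to compound with depth. We show that when the teacher is rough, the tree corrects its own errors. Our teachers are Gaussian fields with roughness exponent $H\in(0,1)$. They include every Lipschitz model after an arbitrarily small random perturbation, and the Gaussian process limit of Mondrian tree ensembles. Almost surely, every node of the infinite population tree has a unique optimal split. With $m$ fresh pseudo-observations per node, the first $D$ decisions for a random input are wrong with probability at most $Dm^{-\gamma+o(1)}$, where $\gamma=\min\{1/2,1/(1+2H)\}$. For $H\ge1/2$ and at least two covariates, the resulting stable depth $m^{\gamma+o(1)}$ is sharp. For a univariate linear teacher, the stable depth is only logarithmic in $m$. The same mechanism makes an ordinary regression tree, grown on one sample from a rough teacher, structurally stable down to leaves of polylogarithmic size.

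## 1 Introduction

Black-box machine learning models are often explained by distillation. The model, called the teacher, labels randomly generated inputs, and a decision tree is fitted to the resulting pseudo-data. The rules leading to a leaf are then read as the explanation of a prediction. This reading requires the rules to be determined by the teacher, with little influence from the random inputs.

Lu and Lee (2022) studied this requirement for their knowledge distillation decision tree (KDDT). They analyzed one split, assumed its optimum to be unique, and stated an $O(m^{-1})$ rate for a stump fitted to $m$ values of a univariate projection of the teacher. They also argued informally that errors inflate along the chain of dependent splits, and designed a node-by-node sampling algorithm to counter this. The stability of the entire tree was left without a theory.

For one split of a smooth regression function, Bühlmann and Yu (2002) and Banerjee and McKeague (2007) obtained cube-root asymptotics. Scornet et al. (2015) and Bastani et al. (2017) proved convergence to a population tree at fixed depth, the latter assuming unique optimal splits. Zhou et al. (2018) and Zhou et al. (2022) used sequential tests to stabilize a choice among finitely many candidates. Huang et al. (2025) gave subgroup recovery rates that depend on an assumed sharpness of the split. For deep trees, Xu et al. (2026) proved pointwise prediction rates under a sufficient impurity decrease condition. None of these results shows that a deep tree recovers the population tree's rules.

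In this paper we prove such recovery for rough teachers, without assuming uniqueness of a split or a gap between competing splits. An error in the boundary of a region produces a much smaller error in the next split. As a result, failure probabilities add along a path. At Brownian roughness, a rule of length $D$ needs $D^{2+o(1)}$ pseudo-observations per node, whereas the teacher $f(z)=z$ needs exponentially many.

The main difficulty is that a deep region is chosen by the teacher, so the teacher's conditional law on it is intractable. We bound the probability of near ties by forbidding a few short intervals of thresholds, regrowing the tree, and counting the trees that can result. Isolating a random coordinate to exclude near ties is a classical idea (Wegner, 1981; Mulmuley et al., 1987; Beier and Vöcking, 2006). The count over adaptively chosen regions is what allows us to use it at large depth. The response of one maximizer of integrated Brownian motion to a linear tilt is familiar from the Burgers equation (Sinai, 1992; Bertoin, 1998). Our perturbation example is a smoothed analysis in the sense of Spielman and Teng (2004). Earlier smoothed analyses of greedy trees, such as Blanc et al. (2021), perturb a distribution on Boolean inputs.

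Section 2 defines rough teachers and stability. Section 3 describes the algorithms and results, and Section 4 discusses their scope. Formal statements and proofs are collected in Appendix A.

## 2 Distillation Trees for Rough Teachers

### 2.1 Knowledge Distillation Process

We work with the following components.

- **Teacher.** A continuous function $f$ on $\mathbb S=[0,1]^p$, with $p$ fixed.
- **Pseudo-data.** Uniformly sampled points, labelled by $f$.
- **Student.** A regression tree grown greedily under the sum of squared errors criterion.
- **Input to be explained.** A uniform point $\mathbf x\in\mathbb S$, independent of the teacher and the data.

### 2.2 Tree Structure Stability

#### 2.2.1 Prerequisites

A box $R=\prod_j[a_j,b_j]$ has volume $|R|>0$ and longest side $h(R)$. For the split $(j,t)$ of variable $j$ at threshold $t$, put $u=(t-a_j)/(b_j-a_j)$. Let $\mu,\mu_l,\mu_r$ be the means of $f$ on $R$ and its two children. Define

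$$
F_R(j,t)=\frac1{|R|}\int_{R\cap\{z_j\le t\}}(f-\mu),\qquad
S_R(j,t)=\frac{|F_R(j,t)|}{\sqrt{u(1-u)}}=\sqrt{u(1-u)}\,|\mu_l-\mu_r|. \tag{1}
$$

We call $S_R$ the *score* and set it to zero at $u=0,1$. Its square is the reduction in mean squared error. A *stump* maximizes the empirical version $\hat S$, with its threshold midway between adjacent observations. Ties are broken by the smallest variable and then the smallest threshold.

**Definition 1 (Population tree).** Starting from $\mathbb S$, cut each box at the maximizer of its score. Write $R_k$ for the box at depth $k$ containing $\mathbf x$, $(j_k,s_k)$ for its cut, and $h_k=h(R_k)$.

#### 2.2.2 Rough teachers

Fix a smooth function $\Phi$, compactly supported in $(-1,1)$ and equal to one on $[-1/2,1/2]$. A *window* $J$ is a set of splits $\{(j,t):|t-c|<\rho\}$, where $[c-\rho,c+\rho]\subset[0,1]$. Its *core* is the part with $|t-c|\le\rho/2$.

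**Definition 2 (Rough teacher).** A continuous Gaussian field $f$, not necessarily centered, is *$H$-rough*, $0<H<1$, if there are $L,\sigma>0$ such that:

1. $E(f(\mathbf z)-f(\mathbf z'))^2\le L^2\|\mathbf z-\mathbf z'\|_\infty^{2H}$ for all $\mathbf z,\mathbf z'$.
2. For every window $J$, the function $\psi_J(\mathbf z)=\sigma\rho^H\Phi'((z_j-c)/\rho)$ has norm at most one in the Cameron–Martin (reproducing kernel) space of $f$.

The first condition limits the fluctuations of the teacher. The second guarantees fluctuations of that size along each variable, at every location and scale. Here are two examples.

- **A perturbed model.** Let $f=f_0+\sigma_0\sum_jB_j(z_j)$, where $f_0$ is any $H$-Hölder function, $\sigma_0>0$ is arbitrary, and the $B_j$ are independent fractional Brownian motions of index $H$. For instance, $f_0$ may be any ReLU network. For $\varphi\in C_c^\infty(0,1)$, the squared norm of $\varphi(z_j)$ is at most a constant times $\int|\hat\varphi(\omega)|^2|\omega|^{1+2H}d\omega$. This integral is the same for all $\psi_J$, which gives the second condition.

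- **An infinite tree ensemble.** The covariance $\exp(-\lambda\|\mathbf z-\mathbf z'\|_1)$ is the limiting kernel of Mondrian tree ensembles (Balog et al., 2016). The squared norm of $\varphi(z_j)$ is now a constant times $\int(\varphi'^2+\lambda^2\varphi^2)$, so the centered field is $1/2$-rough. So is its posterior given finitely many observations with Gaussian noise. Indeed, conditioning adds a Lipschitz mean, reduces the covariance, and adds a bounded amount to each $\|\psi_J\|^2$.

#### 2.2.3 Measure of tree stability

**Definition 3 (Stable depth).** Send $\mathbf x$ down the population tree and the fitted tree. The *stable depth* $\tau$ is the first depth at which they use different variables or send $\mathbf x$ in different directions. The root has depth zero.

Thus $\tau\ge D$ means that the first $D$ decisions agree. We write $\hat R_k$ and $(\hat j_k,\hat s_k)$ for the boxes and cuts on the fitted path. Probabilities average over the teacher, the data and $\mathbf x$. Markov's inequality turns our failure bounds into bounds for a fixed teacher outside a set of small probability.

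## 3 Induction Algorithms and Their Stability

Put

$$
r_*=m^{-1/(1+2H)},\qquad \gamma=\min\Big\{\frac12,\frac1{1+2H}\Big\}.
$$

Theorem 1 shows that, almost surely, all population splits are unique. The split oscillation discussed by Lu and Lee, which arises from multiple optima, therefore has probability zero. Table 1 lists the other results.

**Table 1.** Stable depth, with probability tending to one.

| Teacher | Algorithm | Stable depth | Theorem |
|---|---|---|---|
| $H\ge1/2$, $p\ge2$ | KDDT | $m^{1/(1+2H)+o(1)}$ | 2, 4 |
| $H<1/2$, $p\ge2$ | KDDT | between $m^{1/2-o(1)}$ and $m^{1/(1+2H)+o(1)}$ | 2, 4 |
| any $H$ and $p$ | one noiseless sample of size $n$ | at least until $n\lvert R_k\rvert<(\log n)^{1/\gamma+\epsilon}$ | 3 |
| $f(z)=z$, $p=1$ | KDDT, one stump per node | $O(\log m)$ | 5 |

### 3.1 KDDT Induction Algorithm

At each node, draw $N$ independent pseudo-data sets of size $m$ from the node's box, and fit a stump to each. Return a variable used by at least one stump, and a threshold between the smallest and largest proposed for that variable. The most frequent variable, followed by the mode of a Gaussian kernel density estimate, is one such rule. We keep $N\ge1$ fixed.

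Theorem 2 gives, for every $\epsilon>0$,

$$
P(\tau<D)\le C D\,m^{-\gamma+\epsilon}. \tag{2}
$$

Two independent runs therefore give the same first $D$ decisions, except with twice this probability. At each depth up to $m^{\gamma-\epsilon}$, the threshold error *relative to the size of the current box* is at most $r_*$, up to logarithms. Theorem 4 shows that this rate is sharp for $p\ge2$, even at the root. Its exponent tends to the $1$ of Lu and Lee as $H\downarrow0$, and to the classical $1/3$ as $H\uparrow1$.

The following heuristic explains the exponents. Moving a relative distance $r$ from the optimal split costs about $r^{1+H}$ in normalized score. Sampling changes this cost by $\sqrt{r/m}$, and the two balance at $r_*$. A relative error $e$ in the box changes it by $er$, which moves the split by $e^{1/H}\ll e$. The proof must also control the rare nodes with near ties, where this contraction fails.

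### 3.2 Ordinary Induction Algorithm

An ordinary decision tree (ODT) uses one sample of $n$ uniform points $X_i$ at all nodes and is fully grown. We allow responses $f(X_i)+\varepsilon_i$, where the errors are centered, sub-Gaussian with parameter $\varsigma\ge0$, and independent of each other and of everything else. Distillation is the case $\varsigma=0$. For a free parameter $m$, let $K$ be the number of depths $k$ satisfying

$$
n|R_k|\ge m\big(1+\varsigma^2h_k^{-2H}\log n\big). \tag{3}
$$

Theorem 3 shows that $P(\tau\ge K)\to1$ when $m=\lceil(\log n)^a\rceil$ and $a>1/\gamma$. Without noise, the rules thus agree down to boxes with fewer than $m$ expected observations. With noise, they agree down to side length $n^{-1/(p+2H)}$ up to logarithms, which is the usual minimax bandwidth.

## 4 Discussion

Variance inflation depends on the teacher. It occurs for a linear function, and an arbitrarily small rough perturbation of that function raises the stable depth from logarithmic to polynomial in $m$. For rough teachers, even ordinary induction is stable almost to the leaves. Fresh sampling is what carries stability beyond the resolution of one sample.

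The teacher need not be evaluated exactly. Changing each response at a node by at most $h_k^Hm^{-1/2}$ leaves Lemma 2 intact. Hence (2) also applies to a finite model uniformly within $\zeta$ of a rough teacher, over the depths with $h_k^H\ge\zeta\sqrt m$.

Several questions remain open. We have not determined the exact stable depth for $H<1/2$. We do not treat classification criteria or arbitrary fitted forests. The results are asymptotic, with constants that depend on $p$ and on the size of the perturbation, and with large logarithmic factors.

## Appendix A: Theorems and Proofs

Except in Theorem 5, $f$ is $H$-rough. Fix $\epsilon\in(0,1)$. Constants may depend on $p,H,L,\sigma,\Phi,N,\epsilon$. We take $m$ sufficiently large and set

$$
\ell=\log m,\qquad \Lambda=\ell^{11+5/H},\qquad W=\lceil\Lambda\ell^3\rceil,\qquad \theta=m^{-\epsilon/2}.
$$

The notation $U\lesssim V$ means $U\le\ell^CV$. An event is *negligible* if its probability is $O(m^{-a})$ for every $a$. Distances between points use the maximum norm.

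We repeatedly use one Gaussian decomposition. If $J_1,\dots,J_T$ are disjoint windows, the $\psi_{J_l}$ are orthogonal in $L^2$, hence linearly independent. Let $\Gamma$ be their Cameron–Martin Gram matrix. Gaussian projection gives

$$
f=f^\circ+\sum_l\xi_l\psi_{J_l},\qquad \xi\sim N(0,\Gamma^{-1})\ \text{ independent of } f^\circ. \tag{A.1}
$$

By Hadamard's inequality, the density of $\xi$ is at most $(2\pi)^{-T/2}$. Suppose that no face of $R$ lies in these windows. Since $\Phi'$ integrates to zero, $F_R$ does not depend on $\xi$ outside the windows. On the core of $J_l$,

$$
F_R(j,t)=F_R^\circ(j,t)+\xi_l\,\frac{\sigma\rho_l^{1+H}}{b_j-a_j}, \tag{A.2}
$$

where $F_R^\circ$ is computed from $f^\circ$.

Call $R$ *fat* if all its sides are at least $h(R)/\Lambda$. Call a split *central* if it is at least $h(R)/\Lambda$ from both ends of its side. Along any path of central cuts from $\mathbb S$, all boxes are fat and

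$$
h_{k+1}\ge h_k/\Lambda,\qquad |R_{k+1}|\le(1-1/\Lambda)|R_k|,\qquad h_{k+W}\le e^{-\ell^2}h_k. \tag{A.3}
$$

The last inequality follows from the second and fatness. If $\mathbf x$ is uniform on a fat box $R$, then

$$
P\big(|x_j-t|\le v\,h(R)\big)\le2\Lambda v. \tag{A.4}
$$

Finally, call $R$ *regular* if every box $B\subset\mathbb S$ contained in the $h(R)$-neighborhood of $R$, with $h(B)\ge h(R)/m$, satisfies

$$
\operatorname{osc}_Bf\le\ell\,h(B)^H,\qquad \max S_B\ge\ell^{-4}h(B)^H. \tag{A.5}
$$

**Lemma 1 (Regularity).**
(a) *Uniformly in a fixed $\mathbf x$, outside a negligible event, every box $R\ni\mathbf x$ with $h(R)\ge2^{-m^2}$ is regular.*
(b) *In a regular box, every split with at least half the maximal score is central.*

*Proof.* (a) Fix an integer $0\le q\le m^2$ and consider boxes with $2^{-q-1}<h(R)\le2^{-q}$. All the relevant $B$ lie within $2^{1-q}$ of $\mathbf x$. Cover this part of $\mathbb S$ by the dyadic grid of mesh $\omega=2^{-q-\lceil2\log_2m\rceil}$. Over all $q$, there are at most $m^C$ boxes $B'$ with corners on the respective grids.

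The first roughness condition, Dudley's entropy bound and Gaussian concentration give $\operatorname{osc}_{B'}f\le\frac12\ell h(B')^H$, except with probability $2e^{-c\ell^2}$.

Next tile the longest side of $B'$ with $M=\lceil\ell^2\rceil$ equal windows. By (A.1) and (A.2), except with probability $(2\pi)^{-M/2}$, one of their centers has

$$
|F_{B'}|\ge\tfrac12\sigma(2M)^{-1-H}h(B')^H\ge\ell^{-4}h(B')^H.
$$

Take a union bound over all $B'$.

Each $B$ lies in a grid box $B'$ whose faces are within $\omega\le2h(B)/m$ of its own. This proves the oscillation bound. The coordinatewise affine map from $B$ to $B'$ moves points by at most $\omega$, so it changes $f$ by at most $\ell(2\omega)^H$. Hence $\max|F_B|\ge\frac12\ell^{-4}h(B)^H$. Now use $S_B\ge2|F_B|$.

(b) Write $h=h(R)$. Comparing points that differ only in variable $j$ gives

$$
S_R(j,t)\le\sqrt{u(1-u)}\;\ell\max\{b_j-a_j,h/m\}^H.
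$$

A score of at least $\frac12\ell^{-4}h^H$ therefore forces $u(1-u)\ge\ell^{-10}/4$ and $b_j-a_j\ge(2\ell^5)^{-1/H}h$. The split is then central. ∎

By induction and (A.3), the population boxes $R_0,\dots,R_m$ are regular and fat, with central cuts, outside a negligible event.

We next compare a stump with the optimal split. Let $R$ be regular and fat, with $h=h(R)$. The *distance* between splits $(j,s)$ and $(j',t)$ is $|t-s|/h$ if $j=j'$, and one otherwise.

A box $\tilde R\subset\mathbb S$ is *close* to $R$ if corresponding faces are within $\theta h$. Let $R^+$ be the largest such box. Close boxes have volume $(1+o(1))|R|$. Put $g=(f-\min_{R^+}f)/(2\ell h^H)$, so that $0\le g\le1$ on $R^+$. Let $G$ denote a response normalized in the same way.

Call a data set in $\tilde R$, with empirical mean $\hat E$, *representative* if two conditions hold. First, for each slab $B=\tilde R\cap\{z_j\in I\}$, with $I$ an interval and $\pi=|B|/|\tilde R|$,

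$$
|\hat E1_B-\pi|+\Big|\hat E[G1_B]-\frac1{|\tilde R|}\int_Bg\Big|\le\ell^3\big(\sqrt{\pi/m}+1/m\big). \tag{A.6}
$$

Second, every split with empirical left fraction $\hat u$ has normalized empirical score at most $\sqrt{\hat u(1-\hat u)}+m^{-1/2}$.

**Lemma 2 (One split).** *Condition on $f$, and let $R$ be regular and fat.*

(a) *A KDDT data set in a given close box is representative outside a negligible event. If $R$ satisfies (3), the ODT data are representative in all close boxes simultaneously, outside a negligible event and an event of probability at most $1/n$ that does not depend on $R$.*

(b) *Suppose the faces of $\tilde R$ are within $eh$ of those of $R$, where $e\le\theta$. A stump fitted to representative data in $\tilde R$ is a central split of $R$. If it has distance $r$ from the optimal split, then*

$$
\max S_R-S_R(\hat j,\hat s)\lesssim h^H\big(er+\sqrt{r/m}+1/m\big). \tag{A.7}
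$$

*Proof.* (a) First suppose there is no noise. Divide each side into $m$ equal parts, using $\tilde R$ for KDDT and $R^+$ for ODT. Apply Bernstein's inequality to $1_B$ and $g1_B$ for the $O(m^{2p})$ grid boxes. The expected sample size is at least $m$, so all normalized deviations are at most $\ell^2(\sqrt{\pi/m}+1/m)$ outside a negligible event. Any box lies between two grid boxes whose relative volumes differ by $O(1/m)$. Bracketing, and dividing by the observed count in $\tilde R$, gives (A.6) with $C\ell^2$ in place of $\ell^3$. The second condition follows from (1).

For the noise, boxes pick out at most $n^{2p}$ nonempty subsets of the sample. With probability at least $1-1/n$, each such subset of size $b$ has error sum at most $C\varsigma\sqrt{b\log n}$ in absolute value. By (3), the errors then contribute at most $C\ell^{-1}\sqrt{\hat E1_B/m}$ to $\hat E[G1_B]$, and at most $C\ell^{-1}m^{-1/2}$ to any normalized score. Both conditions follow.

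(b) Work with $g$, and let $(j,s)$ be optimal. For each split, let $V=(u,\alpha,\beta)$ consist of the left volume fraction of $R$, the integral of $g$ over the left part divided by $|R|$, and the mean of $g$ on $R$. Let $\hat V$ be the empirical counterpart in $\tilde R$. Then $S_R^2=Q(V)$ and $\hat S^2=Q(\hat V)$, where

$$
Q(u,\alpha,\beta)=\frac{(\alpha-u\beta)^2}{u(1-u)}.
$$

Fatness and (A.6) give

$$
\sup|\hat V-V|\lesssim e+m^{-1/2}. \tag{A.8}
$$

The optimal split is central and has score $\gtrsim1$. Consequently $\hat S(\hat j,\hat s)\ge\hat S(j,s)\gtrsim1$. The second condition of representativeness gives $\hat u(1-\hat u)\gtrsim1$ at the fitted split, and (A.8) gives the same for $u$. At both splits, $V$ and $\hat V$ thus lie well inside a convex set on which the first two derivatives of $Q$ are $\lesssim1$.

Empirical optimality implies

$$
S_R^2(j,s)-S_R^2(\hat j,\hat s)\le[Q(\hat V)-Q(V)](\hat j,\hat s)-[Q(\hat V)-Q(V)](j,s).
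$$

If $\hat j\ne j$, bound the right side by (A.8). If $\hat j=j$, the increment of $V$ between the thresholds is $\lesssim r$. The increment of $\hat V-V$ is $\lesssim er+\sqrt{r/m}+1/m$. Here $er$ accounts for changing the cross-section and normalization of a slab of width $rh$, and the rest comes from (A.6). By the mean value theorem, the right side is $\lesssim$ this increment plus $r\sup|\hat V-V|$.

Dividing by $S_R(j,s)\gtrsim1$ and undoing the normalization proves (A.7). Its right side is $o(\max S_R)$, so Lemma 1(b) gives centrality. ∎

Say that node $k$ has an *$(r,\eta)$-tie* if $R_k$ has a central split, at distance in $(r/2,r]$ from $(j_k,s_k)$, whose score is at least $\max S_{R_k}-\eta r^{1+H}h_k^H$. The next lemma is the main step. It bounds ties along a dependency chain as if they were independent.

**Lemma 3 (Near ties along a chain).** *Fix $T$. Let $k_1<\dots<k_T\le m$ have consecutive differences at most $W$. Let $r_l,v_l\in[1/m,1]$ and $\eta_l>0$, with $r_l<1$ for $l<T$. Consider the event that:*

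1. *the cuts at depths $0,\dots,k_T$ are central;*
2. *for $l<T$, cut $k_l$ is a face of $R_{k_{l+1}}$, and $h_{k_{l+1}}\le v_lh_{k_l}$;*
3. *for $l<T$, the box $R_{k_T}$ contains a point more than $4\Lambda r_lh_{k_l}$ from the hyperplane of cut $k_l$;*
4. *node $k_l$ has an $(r_l,\eta_l)$-tie whenever $\eta_l<1$.*

*Its probability is $\lesssim\prod_{l\le T}\eta_l\prod_{l<T}v_l$, with a constant that also depends on $T$.*

*Proof.* Let $\mathcal L=\{l:\eta_l<1\}$.

*Step 1: place the ties in disjoint windows.* On the event, for $l\in\mathcal L$, take the power of two $\rho_l$ with

$$
\frac{r_lh_{k_l}}{16\Lambda}<\rho_l\le\frac{r_lh_{k_l}}{8\Lambda}. \tag{A.9}
$$

Choose a window $J_l$ of half-width $\rho_l$, centered in $\rho_l\mathbb Z$, whose core contains the competing split. We call such windows *dyadic*. The window stays at least $h_{k_l}/(2\Lambda)$ from the ends of its side. It contains neither cut $k_l$ nor an earlier cut. If $r_l<1$, it is on variable $j_{k_l}$ and within $2r_lh_{k_l}$ of $s=s_{k_l}$.

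For $l<T$, take a later box at depth at most $k_T$. Let $[a,b]$ be its side on this variable, say with $a\ge s$. Any cut or chosen window of that box on this variable lies at or beyond

$$
a+\frac{b-a}{2\Lambda}\ge s+\frac{b-s}{2\Lambda}>s+2r_lh_{k_l},
$$

by condition 3. The windows are therefore disjoint, and no cut on the path through depth $k_T$ lies in any of them.

*Step 2: forbid a fixed family of windows.* Fix disjoint dyadic windows $\mathcal J=(J_l)_{l\in\mathcal L}$. Grow the *restricted tree* by maximizing the score over splits outside these windows, stopping a branch if the maximum is zero. No face of this tree lies in a window. By induction on depth, the whole restricted tree is a function of $f^\circ$ in (A.1).

Call $\mathcal J$ *admissible* if the restricted path of $\mathbf x$ satisfies conditions 1 and 2, and, relative to that path, each $J_l$

- lies in a side of the box at depth $k_l$ and satisfies (A.9);
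- when $r_l<1$, is on the variable of cut $k_l$ and within $2r_lh_{k_l}$ of it.

Admissibility depends only on $(f^\circ,\mathbf x)$. The family from Step 1 is admissible, because its restricted path equals the population path through depth $k_T$.

Condition on $(f^\circ,\mathbf x)$, with $\mathcal J$ admissible. Let $M_l$ be the restricted maximum at depth $k_l$, which is now fixed. By (A.2), the maximal score on the core of $J_l$ is a function $\varphi_l$ of $\xi_l$ alone. It is the maximum of an increasing and a decreasing function, each with slope at least $\sigma\rho_l^{1+H}/h_{k_l}$ in absolute value. Thus

$$
M_l-\eta_lr_l^{1+H}h_{k_l}^H\le\varphi_l(\xi_l)\le M_l
$$

confines $\xi_l$ to a set of Lebesgue measure $\lesssim\eta_l$. The density of $\xi$ is at most one. Summing over the countably many families, the probability in the lemma is

$$
\lesssim\Big(\prod_{l\in\mathcal L}\eta_l\Big)\,E\,\#\{\text{admissible families}\}. \tag{A.10}
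$$

*Step 3: count the admissible families.* A *program* is an ordered list of at most $T$ instructions $(i,q,b)$, each consisting of a depth, an integer and a bit. It grows a tree from $f$ while carrying a list of forbidden windows down each branch. The list is initially empty.

At a box $R$ of depth $i$, execute the instructions for that depth in order. To execute $(i,q,b)$, find the best currently allowed split and forbid a dyadic window of half-width $2^{\lceil\log_2h(R)\rceil-q}$ containing it. There are at most two such windows, and $b$ selects one. After these instructions, cut at the best allowed split. Stop a branch if any operation is impossible. The resulting tree does not depend on $\mathbf x$.

The restricted path of an admissible $\mathcal J$ is reproduced, through depth $k_T$, by a program. To construct it, follow the path and add an instruction whenever the best currently allowed split belongs to a window of $\mathcal J$. Each window causes at most one instruction. By (A.3) and (A.9), an instruction for $J_l$ has

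$$
i\le k_T,\qquad |q|\le C\ell(1+|i-k_l|).
$$

Hence only $m^C$ programs are needed. Given a program, $f$ and $\mathbf x$, the path is determined. Admissibility then leaves $O(\Lambda)$ choices for each window. So each program accounts for $\lesssim1$ families.

Suppose first that all instructions have $i\ge k_1-W$. There are only $\lesssim1$ such programs. Fix one, and condition on $f$. The $l$th part of condition 2 is determined by the node containing $\mathbf x$ at depth $k_{l+1}$. It implies that $\mathbf x$ is within $v_lh_{k_l}$ of cut $k_l$. Applying (A.4) successively at depths $k_1,\dots,k_{T-1}$, conditions 1 and 2 have probability at most $\prod_{l<T}2\Lambda v_l$.

Suppose instead that an instruction has $i<k_1-W$. If the program represents an admissible family, the split triggering this instruction lies in some $J_l$. It is then within $h_{k_l}\le e^{-\ell^2}h_i$ of the corresponding coordinate of $\mathbf x$. That split is determined by the program, $f$ and the node at depth $i$. By (A.4), this has probability at most $2\Lambda e^{-\ell^2}$.

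The expected count is therefore $\lesssim\prod_{l<T}v_l+m^Ce^{-\ell^2}\lesssim\prod_{l<T}v_l$. Substitute this in (A.10). ∎

We now follow errors down the tree, for either algorithm. Let $\tilde R_k$ be the fitted node reached by the same sequence of left and right moves as $R_k$. Let $\delta_k$ be the maximum of $r_*$ and the distances, measured in $R_k$, from $(j_k,s_k)$ to the stumps fitted at $\tilde R_k$. Set $\delta_k=1$ if there is no such stump. Define $A_k$ by two conditions:

- **(I)** For every $i<k$, the box $R_k$ contains a point more than $\delta_ih_i/\theta$ from the hyperplane of cut $i$.
- **(II)** For every $i\le k$, the box $R_i$ is regular and the data sets used at $\tilde R_i$ are representative.

Condition (I) implies the same condition at every smaller depth. It forces $\delta_i<\theta$ for $i<k$, so the variables agree at those depths. It also implies that the faces of $\tilde R_k$ are within $e_kh_k$ of those of $R_k$, where

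$$
e_k=\max\{\delta_ih_i/h_k:\text{cut }i\text{ is a face of }R_k\}<\theta,\qquad e_0=0.
$$

Thus the boxes are close, and (II) is meaningful. Both $A_k$ and $\delta_k$ depend on $\mathbf x$ only through the node $R_k$.

**Lemma 4 (No inflation).** *Uniformly in $k\le m$ and $r\in[r_*,1]$,*

$$
P(A_k,\ \delta_k>r)\lesssim(r_*/r)^{H+1/2}+m^{-\gamma}r^{-H}. \tag{A.11}
$$

*Consequently $E[\delta_k1_{A_k}]\lesssim m^{-\gamma}$.*

*Proof.* Work on $A_k$. For $i\le k$, round $\delta_i$ up to a power of two $\bar\delta_i$. If $\delta_i>r_*$, apply Lemma 2 to the farthest stump. Since $r_*^{H+1/2}=m^{-1/2}$, node $i$ has a $(\bar\delta_i,\eta)$-tie with

$$
\eta=\ell^C\max\big\{(r_*/\bar\delta_i)^{H+1/2},\ e_i\bar\delta_i^{-H}\big\}.
$$

Call $i$ a *source* if $\delta_i=r_*$ or the first term attains the maximum. Otherwise, its *predecessor* is a cut attaining $e_i$.

Choose a constant $T_0$ with $(2\theta)^{(1-H)(T_0-2)}\le1/m$. Trace predecessors back from $k$ until reaching a source or collecting $T_0$ nodes. Write the chain as $k_1<\dots<k_T=k$, and set $r_l=\bar\delta_{k_l}$. Then $r_l\le2\theta$ for $l<T$. Moreover,

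$$
h_{k_{l+1}}/h_{k_l}=\delta_{k_l}/e_{k_{l+1}}\ge r_*.
$$

Round this ratio up to a power of two $v_l$. By (A.3), $k_{l+1}-k_l\le W$. There are therefore $\lesssim1$ possible values for $T$ and all the $k_l,r_l,v_l$.

For each choice, the conditions of Lemma 3 hold with

$$
\eta_{l+1}=\ell^C\frac{r_l}{v_l\,r_{l+1}^H},\qquad
\eta_1=\begin{cases}\ell^C(r_*/r_1)^{H+1/2}&\text{if $k_1$ is a source,}\\ 1&\text{otherwise.}\end{cases}
$$

Condition 3 follows from (I), since $\theta\Lambda\to0$. If $\delta_{k_1}=r_*$, then $\eta_1\ge1$ and no tie is required there.

On the event in (A.11), $r_T>r$. For $T=1$, Lemma 3 gives the first term of (A.11). For $T\ge2$, the factors $v_l$ cancel, and it gives a bound

$$
\lesssim\eta_1r_1\Big(\prod_{1<l<T}r_l^{1-H}\Big)r^{-H}.
$$

If $k_1$ is a source, then $\eta_1r_1\lesssim m^{-1/2}r_1^{1/2-H}\le m^{-\gamma}$. Otherwise $T=T_0$, and the product is at most $1/m$. This proves (A.11). Finally, $\delta_k\le1$ on $A_k$, so integrating over $r\in[r_*,1]$ proves the expectation bound. ∎

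The last lemma supplies the lower bounds.

**Lemma 5 (Sampling error cannot be smaller).** *Let $p\ge2$. There are $c>0$ and $w$ with $r_*\lesssim w\le r_*$ such that the following holds. Given $f$, a regular fat box $R$ and any fixed $(j,s)$, the KDDT cut in $R$ satisfies*

$$
P\big(\hat j\ne j\ \text{ or }\ |\hat s-s|>w\,h(R)\big)\ge c.
$$

*Proof.* Write $h=h(R)$ and put

$$
\nu=\frac1{\ell^6\Lambda},\qquad \kappa=\Big\lfloor\frac{mr_*\nu^2}{\ell}\Big\rfloor,\qquad \kappa'=\Big\lfloor\frac{\kappa\nu^2}{\ell}\Big\rfloor,\qquad w=\frac{\kappa'}{2m\Lambda}.
$$

First consider one stump. It is central with probability $1-o(1)$, so we may assume that $s$ lies at least $h/(2\Lambda)$ inside its side. By symmetry, assume $F_R(j,s)\ge0$.

Sort the observations by variable $j$. Let $\Sigma_i$ be the sum of the first $i$ normalized responses, and let $i_0$ count the observations to the left of $s$. Set

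$$
\Delta(i)=\Sigma_{i+\kappa}+\Sigma_{i-\kappa}-2\Sigma_i.
$$

Suppose $\hat j=j$ and $|\hat s-s|\le wh$. Outside an event of probability $o(1)$, the number $\hat\imath$ of observations to the left of $\hat s$ is within $\kappa'$ of $i_0$. Also, by (A.8) and $\hat S(\hat j,\hat s)\gtrsim1$, the empirical version of $F_R$ is positive there. With $\hat M$ the maximal empirical score,

$$
\Sigma_i-\frac im\Sigma_m\le\hat M\sqrt{i(m-i)}\quad\text{for all }i,
$$

with equality at $\hat\imath$. The right side is concave, so $\Delta(\hat\imath)\le0$.

Now condition on the $j$th coordinates. The responses are independent and bounded. Each has variance at least $\nu^2$. To see this, apply (A.5) to thin slabs of $R$, whose longest side is at least $h/\Lambda$ because $p\ge2$. Variance dominates squared score, and we can let the slab width tend to zero.

With probability $1-o(1)$, the observations within $2\kappa$ ranks of $i_0$ lie within $4\kappa h/m$ of $s$. By (A.5), their conditional means differ by at most $(8\kappa/m)^H$. Since $\sqrt{mr_*}\,r_*^H=1$,

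$$
\kappa(8\kappa/m)^H=o(\nu\sqrt\kappa),\qquad \nu\sqrt\kappa\to\infty.
$$

Thus $\Delta(i_0)$ has mean $o(\nu\sqrt\kappa)$ and variance at least $2\nu^2\kappa$. The Berry–Esseen theorem gives $P(\Delta(i_0)>\nu\sqrt\kappa)\ge1/5$.

The increments of $\Delta$ over $|i-i_0|\le\kappa'$ are independent and bounded, with means $O((\kappa/m)^H)$. Kolmogorov's inequality gives $\max|\Delta(i)-\Delta(i_0)|=o_P(\nu\sqrt\kappa)$ on this range. So $\Delta$ is positive throughout the range with probability at least $1/5-o(1)$. The claim for one stump follows, with probability $1/6$.

Such a stump either uses another variable, lies to the left of $s-wh$, or lies to the right of $s+wh$. One of these alternatives has probability at least $1/18$. If all $N$ stumps take it, so does the combined cut. Take $c=18^{-N}$. ∎

**Theorem 1 (Uniqueness at every node).** *Almost surely, every node of the infinite population tree has positive maximal score and a unique optimal split.*

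*Proof.* Apply Lemma 1(a) at each rational point and let $m\to\infty$. Almost surely, every box has positive maximal score.

Suppose a node has an optimal split other than its cut. Choose a dyadic window $J$ inside the relevant side, with this split in its core and the cut outside it. The tree restricted by $J$ contains the same node and cut. In the notation of Step 2 of Lemma 3, we then have $\varphi(\xi)=M$. Given $f^\circ$, this equation has at most two solutions at each node whose side contains $J$. There are countably many nodes and windows, so the event has probability zero. ∎

**Theorem 2 (Stability of KDDT).** *For every $\epsilon\in(0,1)$ there is $C$ such that, for all $m\ge2$ and $D\ge1$,*

$$
P(\tau<D)\le CD\,m^{-\gamma+\epsilon}.
$$

*Moreover, uniformly in $k\le m^{\gamma-\epsilon}$,*

$$
P\Big(\tau>k,\ \ |\hat s_k-s_k|\le(\log m)^C\,m^{-1/(1+2H)}\,h_k\Big)\to1.
$$

*Proof.* The first bound is trivial for bounded $m$ or $D>m$. Otherwise, call depth $k$ *bad* if

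$$
|x_{j_k}-s_k|\le\delta_kh_k/\theta.
$$

If no depth before $k$ is bad, then (I) holds, with $\mathbf x$ as the required point. The variables and the directions taken by $\mathbf x$ then agree, so $\tau\ge k$. By Lemmas 1 and 2(a), outside one negligible event, (I) implies (II) at all depths up to $m$.

Given $f$, the data and the node $R_k$, the point $\mathbf x$ is uniform on $R_k$. Hence (A.4) and Lemma 4 give

$$
P(A_k,\ k\text{ is bad})\le\frac{2\Lambda}{\theta}E[\delta_k1_{A_k}]\lesssim m^{-\gamma+\epsilon/2}. \tag{A.12}
$$

Summing over the first bad depth proves the first claim.

For $k\le m^{\gamma-\epsilon}$, the same sum shows that $P(A_k,\tau>k)\to1$. Apply (A.11) with $r=\ell^{C'}r_*$. Its first term tends to zero for large $C'$. Its second does so because $\gamma>H/(1+2H)$. ∎

**Corollary 1 (Simultaneous recovery).** *With probability at least $1-CDm^{-\gamma+\epsilon}/v$, KDDT selects the correct variable at all population nodes of depth less than $D$ and volume at least $v$.*

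*Proof.* A wrong variable at such a node forces $\tau<D$ for every input in it. Apply Markov's inequality to the volume of the set of inputs with $\tau<D$. ∎

**Theorem 3 (Stability of ODT).** *Let $K$ be defined by (3). For every $\epsilon\in(0,1)$ there is $C$ such that, for all $m,n\ge2$,*

$$
P(\tau<K)\le C(\log n)\,m^{-\gamma+\epsilon}.
$$

*Proof.* We may assume that $m$ is large, $m\le n$ and $\log n\le\sqrt m$, since otherwise the claim is trivial. By (A.3), outside a negligible event, $K\le\lceil\Lambda\log n\rceil\le m$.

The population boxes do not depend on the sample. Lemma 2(a) holds simultaneously over close boxes, so it covers the data-dependent boxes $\tilde R_k$. Outside an event of probability $1/n$ plus a negligible amount, (I) therefore implies (II) for all $k<K$. Lemma 4 used no independence between the data at different nodes. Summing (A.12) over $k<\lceil\Lambda\log n\rceil$ completes the proof. ∎

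**Theorem 4 (Sharpness for KDDT).** *Let $p\ge2$. There are $c,C>0$ such that*

$$
P\big(\tau\ge(\log m)^Cm^{1/(1+2H)}\big)\to0,
$$

*and, uniformly in $k\le m^{\gamma-\epsilon}$,*

$$
P\big(\tau>k,\ \ |\hat s_k-s_k|\ge(\log m)^{-C}m^{-1/(1+2H)}h_k\big)\ge c-o(1).
$$

*In particular, if $H\ge1/2$, then $\log\tau/\log m\to1/(1+2H)$ in probability.*

*Proof.* Apply Lemma 1, and Lemma 2 with $e=0$, inductively along the fitted path. Outside a negligible event, $\hat R_0,\dots,\hat R_m$ are regular and fat. The second claim follows from Lemma 5 applied in $\hat R_k$. Indeed, $P(A_k,\tau>k)\to1$, and on that event $h(\hat R_k)\ge h_k/2$.

For the first claim, let $I_k=R_k\cap\hat R_k$ and

$$
Z_k=1_{\{\tau>k\}}\log\big(|I_k|/|I_{k+1}|\big)\ge0.
$$

Condition on $f$, the pseudo-data at depths below $k$, and the two nodes containing $\mathbf x$, on the event $\tau\ge k$. Then $\mathbf x$ is uniform on $I_k$ and independent of the new pseudo-data.

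Let $\alpha$ and $\hat\alpha$ be the fractions of $I_k$ to the left of the population and fitted cuts. Given the fitted cut as well, the probability of $\tau=k$ is

$$
\pi_k=\begin{cases}|\alpha-\hat\alpha|&\text{if }\hat j_k=j_k,\\ 1&\text{otherwise.}\end{cases}
$$

Put $\chi(u)=-u\log u$. The corresponding mean of $Z_k$ is zero if the variables differ. Otherwise it is

$$
\chi(\min\{\alpha,\hat\alpha\})+\chi(1-\max\{\alpha,\hat\alpha\})\le1.
$$

If $\alpha\notin[w,1-w]$, this is at most $2\chi(w)+\pi_k$, because $\chi(1-u)\le u$. If $\alpha\in[w,1-w]$ and $\hat R_k$ is regular and fat, Lemma 5 gives $\pi_k\ge w$ with conditional probability at least $c$. Combining the cases and using $\sum_kP(\tau=k)\le1$, we get, for $D\le m$,

$$
E\sum_{k<D}Z_k\le2D\chi(w)+\frac1{cw}+o(1).
$$

On $\{\tau\ge D\}$, outside a negligible event, (A.3) gives

$$
\sum_{k<D}Z_k=\log(1/|I_D|)\ge\log(1/|R_D|)\ge D/\Lambda.
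$$

Therefore $P(\tau\ge D)\le\Lambda/(cwD)+o(1)$. Taking $D=\lceil\ell\Lambda/w\rceil\lesssim1/r_*$ proves the first claim. The final statement follows by combining it with Theorem 2. ∎

**Theorem 5 (Inflation for a linear teacher).** *Let $p=N=1$ and $f(z)=z$. For $x\in(0,1)$ and $D\ge1$, KDDT satisfies*

$$
P(\tau\ge D\mid x)\le\frac{m^2\,2^{1-D}}{\min\{x,1-x\}}.
$$

*Proof.* Population cuts are midpoints. By affine invariance, the relative positions of the fitted cuts are independent copies of a variable $U$ that is symmetric about $1/2$. Since $U$ is one of $\binom m2$ averages of two uniform points, its density is at most $m^2$.

By symmetry, suppose the population tree first sends $x$ to the left. The fitted interval reached by the first $D$ population directions has the form $U\cdot V$. Here $V\subset[0,1]$ is an interval independent of $U$, with $E|V|=2^{1-D}$. The event $\tau\ge D$ requires $x/U\in V$. The density of $x/U$ is at most $m^2/x$, which proves the bound. ∎
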